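# Dominance Beyond Independent Samples Using Matched Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Pluralistic stochastic dominance (PSD) asks an imitator to reach every reward level at least as often as its demonstrators, under every nonnegative weighting of $K$ reward features. The existing generalization guarantee requires the imitator's exact trajectory distribution, which classical uniform convergence can replace with independent rollouts. We show that the rollouts collected *during training* suffice, however the policy and the environment change between them. If these rollouts can be matched to $N$ demonstrations that they Pareto-dominate, then the averaged imitator attains PSD over the population up to $O(\sqrt{(K+\ln(1/\delta))/N})$, with probability $1-\delta$. This rate is optimal. The statement becomes false if matching is replaced by exact PSD between the samples. Its proof rests on a new matching theorem for adaptive sampling. We also give a learner that attains PSD on unseen tasks without any restriction on the policy class.

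## 1 Introduction

Demonstrators often disagree about what makes behavior good, so an imitator that matches their average may satisfy none of them. Farajzadeh et al. (2025) address this with **pluralistic stochastic dominance**, which compares entire reward distributions across a family of reward functions. They certify it by transporting imitator trajectories onto demonstrations that are no better in any feature. Their generalization theorem (Theorem 3.8) aims to carry this certificate from a sample of demonstrations to the population.

That theorem takes the imitator's distribution as given. Under unknown stochastic dynamics, only rollouts are available, and during training each rollout affects the policy that produces the next. If the environment also drifts, past rollout distributions cannot be sampled again. For such data, the observed frequencies of reward thresholds need not converge uniformly to their probabilities.

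We show that the transport certificate generalizes anyway. Whenever adaptive rollouts can be matched to a fixed list of targets, the distributions that generated them dominate a random reweighting of those targets. The weights fluctuate no more than independent exponential variables, so the analysis reduces to one for independent data.

We make three contributions. First, we prove this reweighting theorem and derive a generalization guarantee with no assumption on the dynamics, the policy class, or the training algorithm (Theorems 3.2 and 3.3). Second, we show that its rate is optimal and that checking PSD directly on the samples gives no such guarantee (Section 4). Finally, we construct an imitator for unseen tasks that attains approximate PSD, and exact PSD when a shifted version of the population can be dominated (Theorem 3.6).

## 2 Background and related work

### 2.1 Pluralistic stochastic dominance

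We identify each trajectory with its feature vector $z\in\mathbb R^K$ and write $z\succeq y$ for coordinatewise comparison. A Borel set $U$ is an **upper set** if $y\in U$ and $z\succeq y$ imply $z\in U$. The demonstrations $x_1,\dots,x_N$ are IID from $P$, with empirical distribution $\hat P$. We abbreviate $\int u\,dP$ as $Pu$, and $C$ denotes universal constants.

**Definition 2.1.** The **threshold sets** are $H_{\theta,c}=\{z:\theta\cdot z\ge c\}$ for $\theta\in\mathbb R^K_{\ge0}$ and $c\in\mathbb R$. The **violation** of an imitator distribution $Q$ is
$$V(Q,P)=\sup_{\theta\ge0,\;c}\big[P(H_{\theta,c})-Q(H_{\theta,c})\big].$$
PSD holds when $V(Q,P)=0$.

### 2.2 Matched subdominance

The subdominance of Ziebart et al. (2022) is $\sum_k[\alpha_k(x_k-z_k)+\beta]_+$, where $x$ is a demonstration, $z$ is an imitator trajectory, $\alpha>0$, and $\beta\ge0$. We write $\mathrm{OT}_{\alpha,\beta}(Q,P)$ for the optimal transport value with this cost. A value of zero implies PSD (Farajzadeh et al., 2025, Theorem 3.6).

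Their Theorem 3.8 lowers the empirical distribution function by $\epsilon$ and puts the freed mass at the largest feature value. It asserts that zero transport cost against this shifted distribution yields dominance with probability at least $1-NKe^{-2N\epsilon^2}$. The displayed statement compares distribution functions, while the proof concludes PSD over the population. We pursue the latter, stronger conclusion. The inequality from which the factor $NK$ is obtained fails for large $K$ (Section 4.2).

### 2.3 Uniform convergence

When $Q$ is known, or is represented by fresh independent rollouts, the correct rate $\sqrt{(K+\ln(1/\delta))/N}$ follows from classical theory (Vapnik & Chervonenkis, 1971; Talagrand, 1994). We claim no novelty for that case. Recent statistical guarantees for transport-based dominance also use independent samples (Melnyk et al., 2024; Rioux et al., 2024; Light, 2026).

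For adaptive samples, uniform convergence is governed by the Littlestone dimension (Rakhlin et al., 2015; Alon et al., 2021). This dimension is infinite for thresholds, so those bounds are vacuous here. Smoothness assumptions can restore learnability (Haghtalab et al., 2020), but they exclude deterministic policies and other concentrated distributions. We obtain the independent-sample rate without them.

On the learning side, Joshi et al. (2025) match any demonstrator on unseen contexts for a finite reward class, using multiplicative weights in the manner of Syed & Schapire (2007). Lazzati & Metelli (2026) match return distributions for all rewards in a known tabular environment, at a cost polynomial in its size. Our learner handles the infinite class of reward thresholds, with no dependence on the number of tasks or trajectories.

## 3 Approach

### 3.1 Adaptive rollouts

After seeing the demonstrations, and after any preliminary training, the learner fixes **targets** $y_1,\dots,y_n\in\mathbb R^K$. These may be the demonstrations themselves or shifted versions of them. It then collects $M$ rollouts.

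**Definition 3.1.** Conditionally on everything that precedes it, an **adaptive run** is a sequence $z_t=g_t(\omega_1,\dots,\omega_t)$, $t=1,\dots,M$, where the $g_t$ are measurable and the seeds $\omega_t$ are IID uniform on $[0,1]$. Let $Q_t$ be the distribution of $z_t$ given $\omega_1,\dots,\omega_{t-1}$, and set
$$\bar Q=\frac1M\sum_t Q_t,\qquad \hat Q=\frac1M\sum_t\delta_{z_t}.$$
The **deficiency** $\Delta$ is the number of targets left over by a maximum one-to-one matching in which $z_t$ may be paired with $y_j$ only if $z_t\succeq y_j$.

Every randomized training procedure has this form: $\omega_t$ supplies the randomness of the $t$-th task, rollout, and update. In a stationary environment, $\bar Q$ is the feature distribution of the policy that runs a uniformly chosen training iterate. In a changing environment, it is the imitator's average true distribution over the run.

### 3.2 Matching and exponential weights

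The matching is chosen in hindsight and involves only the realized rollouts. It nevertheless constrains the distributions $Q_t$ on all upper sets at once. Appendix B contains the proofs for this section.

**Theorem 3.2.** *Fix targets $y_1,\dots,y_n$ and an adaptive run. There is a random vector $W\in\mathbb R^n_{\ge0}$ such that, almost surely,*
$$\sum_{t=1}^M Q_t(U)+\Delta\;\ge\sum_{j:\,y_j\in U}W_j\qquad\text{for every upper set }U. \tag{1}$$
*Moreover, $\mathbb E\,\Phi(W)\le\mathbb E\,\Phi(E)$ for every convex Lipschitz $\Phi:\mathbb R^n_{\ge0}\to\mathbb R$, where $E$ has independent exponential coordinates of mean one.*

The exponential distribution is sharp. Take pairwise incomparable targets and treat them in turn. Each rollout equals the current target with probability $q$ and otherwise dominates no target, and the run moves on after a success. As $M\to\infty$ and then $q\to0$, the deficiency vanishes and the sums $\sum_tQ_t\{z\succeq y_j\}$ become independent exponentials.

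When each rollout dominates at most one target, Theorem 3.2 is a discrete counterpart of the time-change theorem for point processes (Meyer, 1971). In general a rollout dominates many targets, and its eventual partner depends on the future. We handle this by representing rollouts as generic linear forms, following Edmonds (1967), and showing that certain products of these forms are a basis of the polynomial ring. A related connection between Hall's condition and sums of simplices, without adaptivity, appears in Postnikov (2009).

### 3.3 Generalization analysis

From now on $n=M$. Let $Y$ be the empirical distribution of the targets and $\eta=\Delta/M$ the unmatched fraction.

Let $\mathcal U$ be a family of nondecreasing Borel utilities $u:\mathbb R^K\to[0,1]$. For measurability, assume that each is a pointwise limit of members of a fixed countable subfamily. We say that $\mathcal U$ has **complexity** $D$ if
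$$\mathbb E\sup_{u\in\mathcal U}\sum_{j=1}^k\sigma_ju(v_j)\le\sqrt{Dk} \tag{2}$$
for all $k$ and all $v_1,\dots,v_k$ in a set containing the possible demonstrations and targets. The $\sigma_j$ are independent uniform signs, so this is the ordinary Rademacher complexity used for independent data.

**Theorem 3.3.** *For every choice of targets, every adaptive run, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{u\in\mathcal U}(Pu-\hat Pu)+\sup_{u\in\mathcal U}(Yu-\bar Qu)\;\le\;\eta+2\sqrt{\frac DN}+2\sqrt{\frac DM}+\sqrt{\Big(\frac1{2N}+\frac2M\Big)\ln\frac1\delta}. \tag{3}$$

Setting the last term to $\kappa$ gives failure probability $\exp(-2\kappa^2/(1/N+4/M))$. This tends to $e^{-2N\kappa^2}$ as the number of rollouts grows. Applying the theorem to threshold sets gives our replacement for Theorem 3.8 of Farajzadeh et al. (2025).

**Corollary 3.4.** *Let $M\ge N$ and $\epsilon=C\sqrt{(K+\ln(1/\delta))/N}$. With probability at least $1-\delta$, every threshold set $H$ satisfies*
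$$\bar Q(H)-P(H)\;\ge\;Y(H)-\hat P(H)-\eta-\epsilon. \tag{4}$$
*On this event:*

*(a) If $N$ divides $M$ and the targets repeat each demonstration $M/N$ times, then*
$$V(\bar Q,P)\le\eta+\epsilon.$$
*Here $\eta=0$ exactly when $\mathrm{OT}_{1,0}(\hat Q,\hat P)=0$, and $\eta\le\mathrm{OT}_{\alpha,\beta}(\hat Q,\hat P)/\beta$ for all $\alpha,\beta>0$.*

*(b) If the targets are shifted demonstrations and $\eta=0$, then $\bar Q(H)\ge P(H)$ holds exactly wherever the shift satisfies $Y(H)\ge\hat P(H)+\epsilon$.*

Part (a) bounds the population violation by the matched subdominance of the pooled training rollouts. A positive margin also makes a logarithmic dependence on $K$ valid, as in the margin bounds of Koltchinskii & Panchenko (2002).

**Corollary 3.5.** *Suppose that $P$ is supported on $[0,1]^K$, that $N$ divides $M$, and that $\beta\in(0,1]$ is fixed. With probability at least $1-\delta$,*
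$$\mathrm{OT}_{1,\beta}(\hat Q,\hat P)=0\;\Longrightarrow\;V(\bar Q,P)\le C\sqrt{\frac{\beta^{-2}\ln(2K)+\ln(1/\delta)}N}.$$

### 3.4 Policy learning for unseen tasks

The preceding results certify a run that succeeds in matching. When each demonstration comes from a different task, even a perfect imitator may fail to match a finite sample. We now show that it is enough for a matching to exist at the population level.

Tasks are drawn from an unknown distribution on an arbitrary space. Each task has a finite list of **plans**, of any length. Each plan has a known feature distribution that depends measurably on the task, so the dynamics may be stochastic. A policy $\pi$ chooses a random plan for each task, and $P_\pi$ is its feature distribution averaged over tasks. The learner receives $N$ IID pairs, each consisting of a task and a demonstration.

**Theorem 3.6.** *Let $\epsilon,\delta\in(0,1)$, and consider two cases.*

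*(i) Some policy $\pi^*$ has $P_{\pi^*}(U)\ge P(U)$ for every closed upper set $U$. Set $J=1$.*

*(ii) A set $Z$ of $J$ points is known such that demonstrations almost surely lie below a point of $\operatorname{conv}Z$, and some policy $\pi^*$ has $P_{\pi^*}(U)\ge\min\{1,P(U)+\epsilon\}$ for every closed upper set $U$ that meets $Z$.*

*Suppose that*
$$N\ge C\,\frac{K\ln(2K/\epsilon)+\ln(2J/\delta)}{\epsilon^2}.$$
*With probability at least $1-\delta$, the output $\bar\pi$ of Algorithm 1 has $V(P_{\bar\pi},P)\le\epsilon$ in case (i), and $V(P_{\bar\pi},P)=0$ in case (ii).*

Case (i) holds whenever the demonstrators use plans available to the imitator. Case (ii) applies the $\epsilon$-shift to the population on upper sets, and it yields exact PSD.

The algorithm replaces the thresholds with finitely many inner approximations, or containers (Braverman et al., 2021). We construct these from few demonstrations using vertical decomposition, whose cells are defined by only linearly many hyperplanes (Ezra et al., 2020).

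---
**Algorithm 1** Imitation across tasks

**Input:** three batches of $L=\lfloor N/3\rfloor$ pairs, $\gamma=\epsilon/8$, and $Z$ in case (ii)

1. From the first batch of demonstrations, build the family $\Psi$ of Lemma B.1. Set $\mathcal V=\Psi$ in case (i). In case (ii), let $\mathcal V$ consist of the sets $\psi\cup\{z':z'\succeq z\}$ for $\psi\in\Psi$ and $z\in Z$.
2. Let $P'$ be the empirical distribution of the second batch of demonstrations. For $U\in\mathcal V$, set $b(U)=[P'(U)-\gamma]_+$ in case (i) and $b(U)=\min\{1,P'(U)+7\gamma\}$ in case (ii).
3. Call a plan *admissible* if it gives probability one to every $U$ with $b(U)=1$.
4. For $t=1,\dots,L$:
   - Set $w_t(U)\propto\exp\big(-\gamma\sum_{s<t}[q_s(U)-b(U)]\big)$, normalized over $\mathcal V$.
   - Let $\pi_t$ choose in each task an admissible plan whose distribution $q$ maximizes $\sum_Uw_t(U)q(U)$, or any plan if none is admissible.
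   - Let $q_t$ be the distribution of the plan that $\pi_t$ chooses in the $t$-th task of the third batch.

**Output:** the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_L$

---

## 4 Illustrative examples

### 4.1 PSD between the samples does not generalize

Matching was introduced as a tractable substitute for checking PSD. For adaptive runs, it also provides a statistical guarantee that the exact check lacks.

**Proposition 4.1.** *With $K=2$ and deterministic dynamics, there are a demonstrator and an adaptive run such that $V(\hat Q,\hat P)=0$ and $V(\bar Q,P)\ge1/5$, with probability tending to one as $N$ and even $M$ grow.*

*Proof.* The demonstrator produces $(0,0)$ with probability $0.48$ and $(-1,-1)$ otherwise. For $a\in[0,1]$, let $v(a)=(1-a,-a)$. Its reward under $\theta=(s,1-s)$ is $s-a$.

Start from the interval $(l_1,r_1)=(0,1)$. For the $i$-th pair of rollouts, draw $a_i$ uniformly from $(l_i,r_i)$ and produce $v(a_i)$. Then produce $-v(a_i)$ deterministically. The next interval is $(a_i,\;a_i+(r_i-a_i)/10)$.

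For every $s\in[0,1]$, all rollouts have reward at least $-1$, and one in each pair has reward at least $0$. Hence $V(\hat Q,\hat P)=0$ whenever at most half of the demonstrations equal $(0,0)$. This has probability tending to one.

Now take $s$ in the final interval and $H=H_{(s,1-s),0}$, so that $P(H)=0.48$. The variables $\rho_i=(a_i-l_i)/(r_i-l_i)$ are IID uniform. We have $Q_{2i-1}(H)\le\rho_i+(1-\rho_i)/10$ and $Q_{2i}(H)=0$. By the law of large numbers, $\bar Q(H)\le0.275+o(1)$ in probability. ∎

### 4.2 The rate is optimal

Consider one deterministic step with $K\ge2$ actions, whose features are the standard basis vectors. Every subset of actions is a threshold set, so $V$ is the total variation distance. By Fact A.6, every learner needs $\Omega((K+\ln(1/\delta))/\epsilon^2)$ demonstrations to reach violation $\epsilon$, however many rollouts it uses. Replaying the demonstrations gives $\eta=0$. Thus Corollary 3.4(a) is optimal up to a constant, and Theorem 3.6(i) is optimal up to a logarithm.

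The same environment explains why the factor $NK$ does not appear in our bounds. Let $P$ be uniform and $K=2N$. At the coordinatewise maximum of the demonstrations, the empirical distribution function equals $1$ and the true one is at most $1/2$. Inequality (34) of Farajzadeh et al. (2025), which they take from Naaman (2021), would bound the probability of a gap above $1/3$ by $2N^2e^{-2N/9}$. That probability is one.

## 5 Discussion and conclusions

Matched subdominance certifies PSD over the population from the training rollouts alone, at the rate that is optimal for independent data. The guarantee extends to every family of monotone utilities with bounded Rademacher complexity. It relies on the matching itself, since PSD between the same samples can be misleading.

Several limitations remain. The guarantee concerns the average iterate, and the targets must be fixed before the run. The certificate is sufficient but not necessary, so $\eta$ can be large for a good imitator. Algorithm 1 needs known dynamics within each task and takes time exponential in $K$. We do not know whether the logarithm in its sample size can be removed entirely.

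## A Additional Background Material

Facts A.1–A.3 can be found in Boucheron et al. (2013).

**Fact A.1.** The indicators of a class of VC dimension $d\ge1$ satisfy (2) with $D=Cd$. Halfspaces in $\mathbb R^K$ have VC dimension $K+1$.

**Fact A.2** (Symmetrization and bounded differences). Under (2), for every $\lambda\ge0$,
$$\mathbb E\exp\Big(\lambda\sup_u(Pu-\hat Pu)\Big)\le\exp\Big(2\lambda\sqrt{D/N}+\frac{\lambda^2}{8N}\Big).$$

**Fact A.3.** Composing a real-valued class with a fixed $B$-Lipschitz function multiplies the left side of (2) by at most $B$. For $K$ functions bounded in absolute value by $B$, that left side is at most $B\sqrt{2k\ln K}$.

**Fact A.4** (Edmonds, 1967). If the nonzero entries of a matrix are algebraically independent, then its rank is the size of a maximum matching in the bipartite graph of those entries.

**Fact A.5** (Cesa-Bianchi & Lugosi, 2006). For losses $\ell_t:\mathcal V\to[-1,1]$ and probability weights $w_t\propto\exp(-\gamma\sum_{s<t}\ell_s)$, every $U\in\mathcal V$ satisfies
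$$\sum_{t\le L}\langle w_t,\ell_t\rangle\le\sum_{t\le L}\ell_t(U)+\frac{\ln|\mathcal V|}\gamma+\frac{\gamma L}2.$$

**Fact A.6** (see Canonne, 2020). For $K\ge2$ and $\epsilon,\delta$ below universal constants, learning a distribution on $K$ points to total variation $\epsilon$ with probability $1-\delta$ takes $\Theta((K+\ln(1/\delta))/\epsilon^2)$ samples.

## B Proofs of Theorems and Lemmas

### Proof of Theorem 3.2

The **type** of a point $z$ is the set $\{j:z\succeq y_j\}$. For nonempty $T\subseteq[n]$, let $U_T$ be the set of points whose type meets $T$. An upper set that contains the targets indexed by $T$ also contains $U_T$. So (1) follows from the finitely many inequalities
$$\sum_{j\in T}W_j\le\sum_tQ_t(U_T)+\Delta. \tag{5}$$

**Step 1: Rejected proposals.** Fix $q\in(0,1/2]$ and simulate the run as follows. Suppose that $t-1<M$ proposals have been accepted, with seeds $\omega_1,\dots,\omega_{t-1}$. Draw a fresh seed $\omega'$, propose $g_t(\omega_1,\dots,\omega_{t-1},\omega')$, and accept it if an independent coin with heads probability $q$ shows heads. The first $M$ acceptances determine $\Delta$. After them, make artificial proposals of type $[n]$, accepted in the same way, until $\Delta$ more have been accepted.

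The accepted seeds $\omega=(\omega_1,\dots,\omega_M)$ are IID uniform. Given $\omega$, the number of rejections before each acceptance has mean $(1-q)/q$. For $t\le M$, the proposals rejected just before the $t$-th acceptance have distribution $Q_t$, independently of their number. Hence the number $R_T$ of rejected proposals whose type meets $T$ satisfies
$$\mathbb E[R_T\mid\omega]=\frac{1-q}q\Big(\sum_tQ_t(U_T)+\Delta\Big). \tag{6}$$

**Step 2: Linear forms.** Fix algebraically independent reals $a_{s,j}$ for $s\ge1$ and $j\in[n]$. If the $s$-th proposal has type $S$, assign it the form
$$\sum_{j\in S}a_{s,j}X_j\in\mathbb R[X_1,\dots,X_n].$$
By Fact A.4, the first $M$ accepted forms have rank $n-\Delta$. Each artificial acceptance raises the rank by one, so the final rank is $n$.

Call a proposal **active** if its form lies outside the span of the forms accepted before it. Exactly $n$ active proposals are accepted. Whether a proposal is active is known before its coin is tossed. We may therefore take the coins from two independent IID sequences, one for active proposals and one for the others, without changing the distribution of the simulation.

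Condition on the entire sequence of proposal seeds and on the second coin sequence, which almost surely contains infinitely many heads. The simulation is now a deterministic function of $c\in\mathbb Z_{\ge0}^n$, where $c_i$ counts the active rejections between the $(i-1)$-th and $i$-th active acceptances. It terminates for every $c$, and
$$\Pr(c)=q^n(1-q)^{|c|},\qquad |c|=\sum_ic_i. \tag{7}$$

For $k\le c_i+1$, let $m_{i,k}$ be the form of the $k$-th active proposal after the $(i-1)$-th active acceptance. It depends only on $c_1,\dots,c_{i-1}$ and $k$. The $i$-th accepted active form is $m_{i,c_i+1}$. Multiply the rejected active forms to obtain
$$p_c=\prod_{i=1}^n\prod_{k=1}^{c_i}m_{i,k},$$
a homogeneous polynomial of degree $|c|$.

**Step 3: The polynomials $p_c$ are linearly independent.** Suppose that $\sum_c\lambda_cp_c=0$ is a nontrivial finite relation. Discard the terms with $\lambda_c=0$, and let $c^*$ be the lexicographically smallest remaining index. Let $h_1,\dots,h_n$ be the accepted active forms for $c^*$. Let $I_i$ be the ideal generated by $h_1,\dots,h_i$, with $I_0=0$. Each quotient $\mathbb R[X]/I_i$ is a polynomial ring, and hence an integral domain.

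Write $p_c^{(i)}$ for the product of the factors $m_{i',k}$ of $p_c$ with $i'\ge i$. We claim that, for $i=1,\dots,n+1$,
$$\sum_{c:\;c_j=c^*_j\text{ for }j<i}\lambda_c\,p_c^{(i)}\equiv0\pmod{I_{i-1}}. \tag{8}$$

For $i=1$, this is the given relation. Assume (8) for some $i\le n$. All its terms have $c_i\ge c_i^*$, so they share the factor $\prod_{k\le c_i^*}m_{i,k}$. Each form in this factor is active and therefore nonzero modulo $I_{i-1}$, so the factor can be canceled. Every term with $c_i>c_i^*$ still contains $m_{i,c_i^*+1}=h_i$. Reducing modulo $I_i$ removes those terms and gives (8) for $i+1$.

At $i=n+1$, the claim places the nonzero constant $\lambda_{c^*}$ in $I_n$. This is impossible, because $I_n$ is generated by linear forms.

**Step 4: From polynomials to weights.** For each $d$, there are as many indices with $|c|=d$ as there are monomials of degree $d$. By Step 3, the square matrix of coefficients of these $p_c$ is nonsingular. A nonzero term of its determinant gives a bijection $c\mapsto A(c)$ of $\{c:|c|=d\}$ such that the monomial $X^{A(c)}$ occurs in $p_c$. Choosing the first such bijection in a fixed ordering makes the choice measurable.

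Since $|A(c)|=|c|$, equation (7) shows that $A=A(c)$ has independent geometric coordinates of mean $(1-q)/q$. A monomial of $p_c$ takes one variable from each factor, and each factor belongs to a rejected proposal. Thus $\sum_{j\in T}A_j\le R_T$ for every $T$.

Now remove the conditioning of Step 2 and define
$$W^q=\frac q{1-q}\,\mathbb E[A\mid\omega].$$
By (6), $W^q$ satisfies (5). By Jensen's inequality, $\mathbb E\,\Phi(W^q)\le\mathbb E\,\Phi(qA/(1-q))$.

**Step 5: The limit.** As $q\to0$, the vector $qA/(1-q)$ converges in distribution to $E$, and its coordinates have second moments at most $3$. Hence $\mathbb E\,\Phi(qA/(1-q))\to\mathbb E\,\Phi(E)$ for every Lipschitz $\Phi$.

The $W^q$, viewed as functions of $\omega$, are bounded in $L^2$. They therefore have a weak limit $W$ along some sequence $q\to0$. Nonnegativity and (5) define a closed convex subset of $L^2$, so $W$ satisfies them. On this subset, the map $W\mapsto\mathbb E\,\Phi(W)$ is convex and continuous, and thus weakly lower semicontinuous. This gives $\mathbb E\,\Phi(W)\le\mathbb E\,\Phi(E)$. ∎

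### Proof of Theorem 3.3

Condition on everything that precedes the run. Apply (1) to $\{u>s\}$ and integrate over $s\in[0,1]$. This gives $\bar Qu+\eta\ge\frac1M\sum_jW_ju(y_j)$ for all $u\in\mathcal U$. Therefore
$$\sup_u(Yu-\bar Qu)-\eta\le F(W),\qquad F(w)=\frac1M\sup_u\sum_j(1-w_j)u(y_j).$$
On $\mathbb R^M_{\ge0}$, the function $F$ is convex, Lipschitz, and at most $1$. For $\lambda\ge0$, the function $e^{\lambda F}$ is then convex and Lipschitz, and Theorem 3.2 gives
$$\mathbb E\,e^{\lambda F(W)}\le\mathbb E\,e^{\lambda F(E)}. \tag{9}$$

We bound the mean of $F(E)$ by the standard multiplier argument (van der Vaart & Wellner, 1996, Section 2.9). Let $E'$ be an independent copy of $E$. The differences $E_j'-E_j$ are distributed as $\sigma_jG_j$, with independent signs $\sigma_j$ and independent mean-one exponentials $G_j$. Using Jensen's inequality, the identity $G_j=\int_0^\infty\mathbb 1[G_j>s]\,ds$, and (2),
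$$M\,\mathbb EF(E)\le\int_0^\infty\mathbb E\sup_u\sum_{j:\,G_j>s}\sigma_ju(y_j)\,ds\le\int_0^\infty\sqrt{DMe^{-s}}\,ds=2\sqrt{DM}.$$

For the fluctuations, let $g$ be nonincreasing and $1$-Lipschitz. Set $B=g(E_1)-\mathbb Eg(E_1)$ and $B'=1-E_1$. Both $e^{\lambda B}$ and $B'-B$ are nonincreasing functions of $E_1$, and $B'-B$ has mean zero. Convexity and Chebyshev's association inequality give
$$\mathbb Ee^{\lambda B'}-\mathbb Ee^{\lambda B}\ge\lambda\,\mathbb E\big[e^{\lambda B}(B'-B)\big]\ge0.$$
It follows that $\mathbb Ee^{\lambda B}\le e^\lambda/(1+\lambda)\le e^{\lambda^2/2}$.

The function $MF$ is nonincreasing and $1$-Lipschitz in each coordinate, and integrating out other coordinates preserves both properties. The last bound therefore applies to each of its $M$ Doob martingale differences. Hence
$$\mathbb Ee^{\lambda F(E)}\le\exp\Big(2\lambda\sqrt{D/M}+\frac{\lambda^2}{2M}\Big).$$

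This bound does not depend on the conditioning. Let $S$ be the left side of (3) minus $\eta+2\sqrt{D/N}+2\sqrt{D/M}$. Combining the bound with (9) and Fact A.2 gives
$$\mathbb Ee^{\lambda S}\le\exp\Big(\frac{\lambda^2}8\Big(\frac1N+\frac4M\Big)\Big).$$
Markov's inequality, optimized over $\lambda$, proves (3). ∎

### Proof of Corollary 3.4

Threshold indicators are nondecreasing and are pointwise limits of threshold indicators with rational parameters. They have complexity $CK$ by Fact A.1. Theorem 3.3 gives (4), which implies (b) and, when $Y=\hat P$, the inequality in (a).

In (a), the transport problem is between two uniform lists of length $M$, so some permutation is optimal. A pair has zero cost under $\mathrm{OT}_{1,0}$ exactly when $z\succeq x$. A pair with $z\not\succeq x$ has cost above $\beta$ under $\mathrm{OT}_{\alpha,\beta}$, and every permutation contains at least $\Delta$ such pairs. ∎

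### Proof of Corollary 3.5

Use each point $x_i+\beta\mathbf 1$ as a target $M/N$ times. Then $\mathrm{OT}_{1,\beta}(\hat Q,\hat P)=0$ gives $\eta=0$. For $\theta$ in the probability simplex and $|c|\le1$, define
$$u_{\theta,c}(z)=\min\{1,[\theta\cdot z-c]_+/\beta\}.$$
By Fact A.3, this family satisfies (2) on $[0,2]^K$ with $\sqrt D=(2\sqrt{2\ln K}+1)/\beta$.

To bound $V$, it suffices to consider such $\theta$ and $c\in[0,1]$. For these,
$$P(H_{\theta,c})\le Pu_{\theta,c-\beta},\qquad \hat Pu_{\theta,c-\beta}=Yu_{\theta,c},\qquad \bar Qu_{\theta,c}\le\bar Q(H_{\theta,c}).$$
So $V(\bar Q,P)$ is at most the left side of (3). ∎

### Inner approximations of threshold sets

**Lemma B.1.** *From $L>2K+2$ IID demonstrations, one can construct a family $\Psi$ of at most $(2L+1)^{2K+2}$ closed upper sets with the following property. For $\gamma\in(0,1)$, with probability at least*
$$1-(2L+1)^{2K+2}e^{-\gamma(L-2K-2)},$$
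*every threshold set $H$ contains some $\psi\in\Psi$ with $P(H\setminus\psi)\le\gamma$.*

*Proof.* Fix $(\theta^*,c^*)\in\mathbb R^{K+1}$. For each demonstration $x_i$, write down whichever of $\theta\cdot x_i\ge c$ and $\theta\cdot x_i<c$ holds at this point. We eliminate the $K+1$ variables in a fixed order.

Each inequality involving the current variable is a lower or upper bound on it, affine in the remaining variables. Set aside a lower bound $a$ that is largest at the fixed point, preferring a strict bound in case of ties. Replace every other lower bound $a'$ by the inequality $a\ge a'$, made strict if the bound $a'$ was strict and the bound $a$ was not. Treat the upper bounds symmetrically. The new inequalities keep their indices and hold at the fixed point. Together with those set aside, they imply the old inequalities.

Let $R$ be the solution set of the at most $2K+2$ inequalities set aside. The inequalities remaining at the end have no variables and are true. So $R$ contains $(\theta^*,c^*)$, and all $L$ original inequalities hold throughout $R$.

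The current form of an inequality depends only on its original form and on those set aside before. Thus $R$ is determined by a **code** together with the demonstrations that the code lists. A code has $2K+2$ entries, each either blank or an index with its original direction. There are at most $(2L+1)^{2K+2}$ codes, and we ignore those that cannot be decoded. For each resulting region $R$, put into $\Psi$ the set
$$\psi_R=\bigcap_{(\theta,c)\in R,\;\theta\ge0}H_{\theta,c}.$$

Let $\chi_R$ be the set of $z$ for which $\theta\cdot z\ge c$ is true at one point of $R$ and false at another. This set is semialgebraic and therefore Borel. Fix a code and condition on the demonstrations it lists. If $P(\chi_R)>\gamma$, then the other demonstrations all avoid $\chi_R$ with probability at most $e^{-\gamma(L-2K-2)}$. By a union bound, with the stated probability, every $\chi_R$ that contains no demonstration has $P(\chi_R)\le\gamma$.

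For $H=H_{\theta^*,c^*}$, the region constructed above has no demonstration in $\chi_R$. It also satisfies $\psi_R\subseteq H$ and $H\setminus\psi_R\subseteq\chi_R$. ∎

### Proof of Theorem 3.6

We have $\ln|\mathcal V|\le(2K+2)\ln(2L+1)+\ln J$. For any prescribed constant $C'$, a large enough $C$ in the hypothesis ensures that
$$\gamma^2L\ge C'\big[(2K+2)\ln(2L+1)+\ln(2J/\delta)\big].$$

By Lemma B.1 and Hoeffding's inequality, with probability at least $1-\delta/2$, the conclusion of the lemma holds and $|P'(U)-P(U)|\le\gamma$ for all $U\in\mathcal V$. Condition on first and second batches with these properties.

In both cases, $P_{\pi^*}(U)\ge b(U)$ for all $U\in\mathcal V$. Since $\mathcal V$ is finite, $\pi^*$ almost surely uses admissible plans. Almost every task therefore has an admissible plan, and
$$P_{\bar\pi}(U)=1\quad\text{whenever }b(U)=1. \tag{10}$$

Let $\ell_t(U)=q_t(U)-b(U)\in[-1,1]$. In almost every task, $\pi_t$ scores at least as well as $\pi^*$ under the weights $w_t$. The $t$-th task is independent of these weights, so $\langle w_t,\ell_t\rangle$ has nonnegative conditional mean. Likewise, $q_t(U)$ has conditional mean $P_{\pi_t}(U)$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/2$,
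$$\frac1L\sum_t\langle w_t,\ell_t\rangle\ge-\gamma\qquad\text{and}\qquad\frac1L\sum_tq_t(U)\le P_{\bar\pi}(U)+\gamma\quad\text{for all }U\in\mathcal V.$$
Fact A.5 now gives
$$P_{\bar\pi}(U)\ge b(U)-4\gamma\quad\text{for all }U\in\mathcal V. \tag{11}$$

Let $H$ be a threshold set, and take $\psi\subseteq H$ from Lemma B.1.

In case (i), $b(\psi)\ge P(\psi)-2\gamma\ge P(H)-3\gamma$. By (11), $P_{\bar\pi}(H)\ge P(H)-7\gamma\ge P(H)-\epsilon$.

In case (ii), we may assume that $P(H)>0$. Then $H$ contains a point of $\operatorname{conv}Z$, and hence some $z\in Z$. The set $U=\psi\cup\{z':z'\succeq z\}$ belongs to $\mathcal V$ and is contained in $H$. If $b(U)=1$, then (10) gives $P_{\bar\pi}(H)=1$. Otherwise $b(U)\ge P(U)+6\gamma\ge P(H)+5\gamma$, and (11) gives $P_{\bar\pi}(H)\ge P(H)$. ∎
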